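\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Bounding the entanglement cost of bosonic Gaussian channels by their quantum capacity: pure loss is extremal}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the entanglement cost of a bosonic Gaussian channel can be when its quantum capacity is given. Here the cost $E_C$ is the regularized entanglement of formation of the channel. For every Gaussian channel with $m$ input modes, with or without a mean photon-number constraint, we prove that
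\[
E_C\le g(2^{Q})+2(m-1),
\]
where $Q$ is the quantum capacity and $g(x)$ is the entropy of a thermal state with mean photon number $x$. For every $m$ and every $Q$, a product of pure-loss channels with unconstrained energy attains equality. In particular, the cost exceeds the capacity by at most two bits per mode, and the constant two is optimal. The bound remains true with $Q$ replaced by the single-use coherent information of Gaussian inputs, and it has a counterpart for all bipartite Gaussian states. Using a recent reduction of two-way capacities to state distillation, we also show that the two-way secret-key capacity exceeds $Q$ by at most $1.21$ bits per mode. The optimal constant in this second bound is at least one. It equals one for single-mode phase-insensitive channels, and we leave its general value open.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

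A quantum channel can be assigned two values in units of entanglement. Its quantum capacity $Q$ is the rate at which it generates entanglement. Its entanglement cost $E_C$ is the rate at which entanglement must be spent to reproduce its outputs when classical communication is free \cite{BBCW13}. The difference measures the irreversibility of the channel. In finite dimensions this difference is unbounded: the $50\%$ erasure channel on a $d$-level system has zero quantum capacity and cost $\frac12\log_2 d$.

Bosonic Gaussian channels, the standard models of optical links, act on infinite-dimensional spaces. Their quantum capacity is known for pure loss and quantum-limited amplification \cite{HW01,WPG07,WQ18}, and recently also at sufficiently low noise \cite{MCFGL26,P26,Z26}. In general it is unknown. It can be superactivated \cite{SSY11}, and non-Gaussian inputs can outperform Gaussian ones \cite{MCFGL26}.

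Sharma, Wilde, Adhikari, and Takeoka \cite{SWAT18} bounded the capacities of a thermal channel by simulating it with a pure-loss channel and an amplifier. They proved that the resulting data-processing bound exceeds the coherent information of a thermal input by at most $1/\ln2\approx1.45$ bits, at every energy. A statement of this type had been suggested heuristically in \cite{SS13}, and further upper bounds appear in \cite{RMG18,NAJ19,FKG21}.

The pure-loss channel in that comparison is better than the channel it simulates, and the $1.45$ bits limit by how much. This suggests asking whether a comparison is possible with no such allowance.
\begin{quote}
\emph{Can a Gaussian channel cost more entanglement than pure loss with the same quantum capacity and the same number of modes?}
\end{quote}
We show that it cannot, if the pure-loss channels are taken at unconstrained energy. The answer covers any finite number of modes, with arbitrary squeezing, cross talk, and correlated noise. It does not require knowing either of the two quantities being compared.

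\section{Summary of results}

Let $\N$ be a Gaussian channel with $m$ input modes, and let $N_S$ be the total mean photon number allowed per use. Let $Q_G(\N,N_S)\le Q(\N,N_S)$ be its largest single-use coherent information over Gaussian inputs. Our main result, Theorem~\ref{thm:channel}, is
\begin{equation}\label{eq:main}
E_C(\N,N_S)\ \le\ g\big(2^{Q_G(\N,N_S)}\big)+2(m-1)\ \le\ Q_G(\N,N_S)+2m .
\end{equation}
Theorem~\ref{thm:sharp} shows that the first inequality is optimal at every value of the capacity. It becomes an equality, as $N_S\to\infty$, for one pure-loss mode that carries all of the capacity together with $m-1$ pure-loss modes of transmissivity $1/2$. Thus \eqref{eq:main} gives the exact upper boundary of the pairs $(Q,E_C)$ that Gaussian channels can realize.

We deduce \eqref{eq:main} from the corresponding inequality for Gaussian states, Theorem~\ref{thm:state}. Its proof constructs a formation protocol and a distillation protocol from a single matrix $Y$, which minimizes a determinant over a convex set. Membership in the set yields a measurement of the environment that leaves little entanglement behind. Minimality yields a lower bound on the environment's uncertainty about Alice's quadratures, simultaneously for all operator orderings.

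To distill, Alice must remove her noisy modes, and removing them can lower the coherent information of the others. Any fixed loss per mode at this step would spoil \eqref{eq:main}. We let her measure the noisy modes either in position or in momentum, and an identity of Jacobi cancels the main part of the loss in the average of the two rates. A second average, over two thresholds for deciding which modes are noisy, absorbs the rest.

We then consider the private capacity $P$ and the two-way assisted quantum and secret-key capacities $Q_2$ and $K$. Theorem~\ref{thm:key} places all three within $1.21m$ bits of $Q_G$, and the constant cannot be below one. For the single-mode channels of \cite{SWAT18}, Theorem~\ref{thm:onemode} gives the optimal bound
\begin{equation}
K(\N,N_S)\le\log_2\big(1+2^{Q_L}\big),
\end{equation}
where $Q_L$ is the coherent information of the thermal input. These two theorems use the reduction of two-way capacities to state distillation in \cite{PBBS26}. The main result does not.

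Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:upper} and \ref{sec:lower} treat states, Section~\ref{sec:channel} treats channels, and Section~\ref{sec:key} treats the assisted capacities. Section~\ref{sec:related} compares the results with other work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm. All bosonic systems have finitely many modes. Standard facts about them can be found in \cite{S17}.

\bigskip\noindent\textbf{Schur complements.}
Let $M$ be a positive definite matrix and let $\alpha,\beta$ be disjoint index sets. We write $M_\alpha$ for the principal submatrix, and
\begin{equation}
M_{\alpha|\beta}\equiv M_\alpha-M_{\alpha\beta}M_\beta^{-1}M_{\beta\alpha}.
\end{equation}
Since $x^\dagger M_{\alpha|\beta}x=\min_z(x\oplus z)^\dagger M_{\alpha\cup\beta}(x\oplus z)$, the map $M\mapsto M_{\alpha|\beta}$ is monotone and concave, and it can be computed in stages. Moreover,
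\begin{equation}\label{eq:chain}
\det M_{\alpha\cup\beta}=\det M_\beta\,\det M_{\alpha|\beta}.
\end{equation}
If $\alpha,\beta,\gamma$ partition the indices, then Jacobi's identity for complementary minors gives
\begin{equation}\label{eq:jacobi}
\det M_{\alpha|\beta}=\frac{\det(M^{-1})_\gamma}{\det(M^{-1})_{\alpha\cup\gamma}}=\frac1{\det(M^{-1})_{\alpha|\gamma}} .
\end{equation}
Empty determinants equal one.

\bigskip\noindent\textbf{Gaussian states and entropy.}
The quadratures obey $[\hat x_j,\hat x_k]=i\Omega_{jk}$. A centered state $\rho$ has covariance matrix $V_{jk}=\tr[\rho\{\hat x_j,\hat x_k\}]$, so that the vacuum has $V=I$. Every covariance matrix satisfies $V>0$ and $V\pm i\Omega\ge0$, and hence $V+iu\Omega>0$ for $|u|<1$. Define
\begin{equation}
g(x)\equiv(x+1)\log(x+1)-x\log x,\qquad \av{f}\equiv\frac12\int_{-1}^1f(u)\,du .
\end{equation}
A $k$-mode Gaussian state with covariance matrix $V$ has entropy
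\begin{equation}\label{eq:entropy}
H(V)=k\log e+\frac12\av{\log\det\frac{V+iu\Omega}2}.
\end{equation}
Indeed, Williamson's theorem reduces this to $g(x)=\log e+\int_0^1\log(x+s)\,ds$. The function $H(V)$ is monotone in $V$, and it bounds the entropy of every state with covariance matrix $V$. We will also use
\begin{equation}\label{eq:logint}
\av{\log(1-u^2)}=-2\log(e/2).
\end{equation}
The function $G(x)\equiv g(2^x)$ has derivative $y\ln(1+1/y)$ at $x=\log y$. It is therefore convex, with
\begin{equation}\label{eq:G}
G(0)=2,\qquad 0<G'<1,\qquad G'(x)\ge\tfrac12\ln3>\tfrac12\quad\text{for }x\ge-1 .
\end{equation}

\bigskip\noindent\textbf{Entanglement of states.}
The entanglement of formation $E_F(\rho_{AB})$ is the infimum of the average entanglement entropy over pure-state ensembles for $\rho_{AB}$, with continuous ensembles allowed \cite{Sh10}. The relative entropy of entanglement is $E_R(\rho)\equiv\inf_\sigma D(\rho\|\sigma)$, where $\sigma$ ranges over separable states. The coherent information is $I(A\rangle B)\equiv H(B)-H(AB)$.

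\begin{definition}[Gaussian hashing rate]
Let $\rho_{AB}$ be Gaussian. Suppose that Alice applies a Gaussian unitary, keeps a set $J$ of her modes, and measures the others by homodyne or heterodyne detection. The conditional state is Gaussian, and its covariance matrix does not depend on the outcome. We denote by $I_G(\rho_{AB})$ the supremum of its coherent information $I(A_J\rangle B)$ over these choices.
\end{definition}

The choice $J=\emptyset$ shows that $I_G\ge0$. The name refers to the one-way hashing protocol \cite{DW05}.

\bigskip\noindent\textbf{Gaussian channels, capacities, and cost.}
A Gaussian channel $\N_{A'\to B}$ is realized by appending vacuum modes, applying a Gaussian unitary, and discarding an environment $E$. We remove any fixed displacement of the output. If $A'$ has $m$ modes and $V$ is an input covariance matrix, let $\psi^V_{AA'}$ be a centered Gaussian purification with an $m$-mode reference $A$, and put
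\begin{equation}
\omega^V_{AB}\equiv(\id_A\otimes\N)(\psi^V_{AA'}).
\end{equation}
We call $V$ \emph{feasible} if its mean photon number $(\tr V-2m)/4$ is at most $N_S$. The energy-constrained quantum capacity satisfies \cite{WQ18}
\begin{equation}\label{eq:QG}
Q(\N,N_S)\ge Q_G(\N,N_S)\equiv\sup_{V\text{ feasible}}I(A\rangle B)_{\omega^V}\ge0 .
\end{equation}

\begin{definition}[Entanglement cost]\label{def:cost}
We set
\begin{equation}
E_C(\N,N_S)\equiv\sup_{n\ge1}\ \sup_{\psi}\ \frac1nE_F\big((\id_R\otimes\N^{\otimes n})(\psi_{RA'^n})\big),
\end{equation}
where $\psi$ ranges over all pure states, Gaussian or not, with at most $nN_S$ photons on average in $A'^n$.
\end{definition}

In finite dimensions, the regularized entanglement of formation equals the cost of simulating parallel uses of a channel \cite{BBCW13}. We adopt its energy-constrained version as a definition. Our theorems hold equally with $\limsup_n$ in place of $\sup_n$. A quantity written without $N_S$ denotes its supremum over $N_S$. Finally, $\Loss_\eta$ is the pure-loss channel of transmissivity $\eta$.

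\section{Upper bound on the entanglement of formation of a Gaussian state}\label{sec:upper}

In this section and the next, $\rho_{AB}$ is a centered Gaussian state in which $A$ has $m$ modes. Fix a Gaussian purification on $ABE$. Let $V$ and $\Omega$ be the covariance matrix and the symplectic form of $AE$, and define
\begin{equation}
S(u)\equiv(V+iu\Omega)_{A|E},\qquad|u|<1 .
\end{equation}
This is the error matrix for linear estimation of $A$ from $E$, in the operator ordering labeled by $u$.

\begin{definition}[Admissible matrix]
A real symmetric $2m\times2m$ matrix $Y$ is admissible if there is a real matrix $C$ such that
\begin{equation}\label{eq:adm}
2Y\ge X^T(V+i\Omega)X,\qquad X=\begin{bmatrix}I_{2m}\\ C\end{bmatrix}.
\end{equation}
\end{definition}

For $X$ of this form we write $\Sigma_X\equiv X^TVX$ and $D_X\equiv iX^T\Omega X$. By complex conjugation, \eqref{eq:adm} is equivalent to the two inequalities $2Y\ge\Sigma_X\pm D_X$. In particular, $2Y\ge\Sigma_X\ge S(0)>0$. A symplectic change of Alice's quadratures acts on $Y$ by congruence. Any given admissible matrix can thus be brought to the Williamson form
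\begin{equation}\label{eq:will}
Y=\bigoplus_{j=1}^my_jI_2,\qquad y_j>0 .
\end{equation}

\subsection{A measurement of the environment}

\begin{proposition}\label{prop:measure}
Let $Y$ be admissible, with symplectic eigenvalues $y_1,\dots,y_m$. One can append vacuum modes $F$ to $E$ and measure a maximal commuting set of quadratures of $EF$, so that $AB$ is left in a pure Gaussian state with entanglement entropy at most $\sum_jg(y_j)$. In particular, $E_F(\rho_{AB})\le\sum_jg(y_j)$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:will}, and put $\Theta\equiv C^T\Omega_EC$ and $\Gamma\equiv2Y-\Sigma_X+I$. Since $D_X=i\Omega_A+i\Theta$,
\begin{equation}
\Gamma-i\Theta=(2Y-\Sigma_X-D_X)+(I+i\Omega_A)\ge0 .
\end{equation}
Write $\Gamma-i\Theta=LL^\dagger$. Let $\hat c_1,\dots,\hat c_{2m}$ be the annihilation operators of vacuum modes $F$, and set
\begin{equation}
\hat f_j\equiv\frac1{\sqrt2}\sum_k\big(L_{jk}\hat c_k+\overline{L_{jk}}\,\hat c_k^\dagger\big).
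\end{equation}
These observables have covariance matrix $\Gamma$ and commutators $[\hat f_j,\hat f_k]=-i\Theta_{jk}$. Hence the components of $C^T\hat x_E+\hat f$ commute. Extend their span to a maximal commuting space of quadratures of $EF$, and measure it. This is a complete homodyne measurement, so the conditional state of $AB$ is pure and Gaussian.

The vector $\hat x_A+C^T\hat x_E+\hat f$ has covariance matrix $\Sigma_X+\Gamma=2Y+I$. The conditional covariance matrix of $A$ is the Schur complement over the measured quadratures, and so it is at most $2Y+I$. The entanglement entropy is therefore at most $H(2Y+I)=\sum_jg(y_j)$.
\end{proof}

\subsection{The admissible matrix of least determinant}

We now choose $Y$. As with John's extremal ellipsoid \cite{J48}, the useful information lies in the optimality conditions.

\begin{proposition}\label{prop:min}
There is an admissible matrix $Y$ of least determinant. For any such $Y$, there is a Hermitian matrix $T$ with $\|T\|\le1$ such that, for all $|u|<1$,
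\begin{equation}\label{eq:model}
S(u)\ge Y^{1/2}a(u)Y^{1/2},\qquad a(u)\equiv2(1-u^2)\big(I-2uT+T^2\big)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Admissible matrices satisfy $2Y\ge S(0)>0$, so a bound on $\det Y$ bounds $Y$. It then bounds $X$, because $2Y\ge X^TVX$. A minimizer $(Y,X_0)$ exists by compactness.

Rescale Alice's quadratures by $Y^{-1/2}$, so that $Y=I$. This change need not be symplectic. We will use only that $V$ is real and positive definite, that $\Lambda\equiv i\Omega$ is purely imaginary and Hermitian, and that $V\pm\Lambda\ge0$. All three properties are preserved.

We first construct $T$. The admissible set is convex, since the right side of \eqref{eq:adm} is matrix convex in $X$. Differentiating the determinant along the segment from $I$ to an admissible $Y'$ gives $\tr Y'\ge2m$. For every $X$, the matrix $(\Sigma_X+|D_X|)/2$ is real and admissible. Hence
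\begin{equation}\label{eq:tracebound}
\tr\Sigma_X+\|D_X\|_1\ge4m\qquad\text{for all }X .
\end{equation}
Let $T$ range over the compact convex set of purely imaginary Hermitian contractions, and put
\begin{equation}
f(X,T)\equiv\tr\Sigma_X+\tr TD_X=\frac12\sum_\pm\tr\big[(I\pm T)X^T(V\pm\Lambda)X\big].
\end{equation}
This function is convex in $X$ and affine in $T$. Its maximum over $T$, attained at $T=\operatorname{sgn}D_X$, is the left side of \eqref{eq:tracebound}. By the minimax theorem \cite{Sion58}, there is a single $T$ with $f(X,T)\ge4m$ for all $X$.

Next we derive the optimality conditions. Write $\Sigma$ and $D$ for $\Sigma_{X_0}$ and $D_{X_0}$. Since $\Sigma\pm D\le2I$, we have $f(X_0,T)\le4m$. Equality follows, and it has two consequences. First, the positive semidefinite matrices $2I-\Sigma\mp D$ and $I\pm T$ have zero trace inner product, so that $(2I-\Sigma\mp D)(I\pm T)=0$. Adding these two equations gives
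\begin{equation}\label{eq:slack}
\Sigma+DT=2I .
\end{equation}
Second, $X_0$ minimizes $f(\cdot,T)$. The gradient at $X_0$ is the real matrix $2(VX_0+\Lambda X_0T)$, so the $E$ block of this matrix vanishes. Multiplying by $X_0^T$ then extracts its $A$ block, which is given by \eqref{eq:slack}. Thus
\begin{equation}\label{eq:kkt}
VX_0+\Lambda X_0T=2\iota,\qquad\iota\equiv\begin{bmatrix}I_{2m}\\0\end{bmatrix}.
\end{equation}

Finally, fix $|u|<1$ and define
\begin{equation}
W_\pm\equiv\frac{1\pm u}2(V\pm\Lambda)\ge0,\qquad Z_\pm\equiv\frac{X_0(I\pm T)}{1\pm u}.
\end{equation}
Then $W\equiv W_++W_-=V+u\Lambda$, and \eqref{eq:kkt} says that $W_+Z_++W_-Z_-=2\iota$. We obtain
\begin{align}
4S(u)^{-1}&=(2\iota)^\dagger W^{-1}(2\iota)\\
&\le\sum_\pm Z_\pm^\dagger W_\pm Z_\pm\\
&=\sum_\pm\frac{(I\pm T)(\Sigma\pm D)(I\pm T)}{2(1\pm u)}\\
&\le\frac{(I+T)^2}{1+u}+\frac{(I-T)^2}{1-u}=4a(u)^{-1}.
\end{align}
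The first line is the block inversion formula. The first inequality comes from expanding $\sum_\pm(Z_\pm-Z)^\dagger W_\pm(Z_\pm-Z)\ge0$ at $Z=2W^{-1}\iota$. The second uses $\Sigma\pm D\le2I$. Inverting, and undoing the rescaling, gives \eqref{eq:model}.
\end{proof}

\section{Lower bound on the Gaussian hashing rate}\label{sec:lower}

In this section, we show that the numbers $y_j$ also control distillation. Let $Y$ be admissible of least determinant, choose symplectic coordinates in which \eqref{eq:will} holds, and take $T$ and $a(u)$ from Proposition~\ref{prop:min}. Let $t_1,\dots,t_{2m}$ be the eigenvalues of $T$. Define
\begin{equation}\label{eq:b}
b(u)\equiv(1-u^2)\,a(-u)^{-1}=\tfrac12\big(I+2uT+T^2\big).
\end{equation}
Both $a(u)$ and $b(u)$ lie between $\frac12(1-u^2)I$ and $2I$, so all logarithms below are integrable. The two matrices commute, and $a(u)b(u)^{-1}$ has eigenvalues $r(u,t_k)$, where
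\begin{equation}\label{eq:r}
r(u,t)\equiv\frac{4(1-u^2)}{(1-2ut+t^2)(1+2ut+t^2)}=\left[t^2+\frac{(1-t^2)^2}{4(1-u^2)}\right]^{-1}\le4 .
\end{equation}

\subsection{Averaging over position and momentum measurements}

For a set $J$ of Alice's modes, we also write $J$ for its $2|J|$ quadrature indices. We write $q$ and $p$ for the position and momentum indices of her other modes.

\begin{lemma}\label{lem:qp}
For every $J$,
\begin{equation}
I_G(\rho_{AB})\ge\sum_{j\in J}\log y_j+\frac14\av{\log\frac{\det a_{J|q}}{\det b_{J|q}}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I_q$ be the coherent information after Alice measures the quadratures $q$. The conditional state of $A_JBE$ is pure, so $I_q=H(A_JE)-H(E)$ in that state. The conditional covariance matrix is the Schur complement of $V$ over $q$. The quadratures $q$ commute with each other and with those of $A_JE$, so taking this Schur complement commutes with adding $iu\Omega$. Therefore
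\begin{align}
I_q&=|J|\log(e/2)+\tfrac12\av{\log\det S_{J|q}}\\
&\ge|J|\log(e/2)+\sum_{j\in J}\log y_j+\tfrac12\av{\log\det a_{J|q}}.\label{eq:Iq}
\end{align}
The equality uses \eqref{eq:entropy} and \eqref{eq:chain}. The inequality uses \eqref{eq:model}, monotonicity of Schur complements, and the fact that $Y$ is diagonal.

The rate $I_p$ for a momentum measurement obeys \eqref{eq:Iq} with $a_{J|p}$ in place of $a_{J|q}$. By \eqref{eq:jacobi} and \eqref{eq:b},
\begin{equation}
\det a(u)_{J|p}=\frac1{\det\big(a(u)^{-1}\big)_{J|q}}=\frac{(1-u^2)^{2|J|}}{\det b(-u)_{J|q}} .
\end{equation}
With \eqref{eq:logint} and the substitution $u\to-u$, this gives
\begin{equation}\label{eq:Ip}
I_p\ge-|J|\log(e/2)+\sum_{j\in J}\log y_j-\tfrac12\av{\log\det b_{J|q}}.
\end{equation}
The average of \eqref{eq:Iq} and \eqref{eq:Ip} is the claim.
\end{proof}

If $T^2=I$, then $a=b$ and the correction term in Lemma~\ref{lem:qp} vanishes. In general we need two different estimates for it.

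\begin{lemma}\label{lem:two}
For every $J$ and every $|u|<1$,
\begin{align}
\frac{\det a_{J|q}}{\det b_{J|q}}&\ge\prod_{k=1}^{2m}\min\{1,r(u,t_k)\},\label{eq:est1}\\
\frac{\det a_{J|q}}{\det b_{J|q}}&\ge16^{-(m-|J|)}\prod_{k=1}^{2m}r(u,t_k).\label{eq:est2}
\end{align}
\end{lemma}

\begin{proof}
For any positive definite $c$, \eqref{eq:chain} gives
\begin{equation}
\frac{\det c}{\det b}=\frac{\det c_q}{\det b_q}\cdot\frac{\det c_{J|q}}{\det b_{J|q}}\cdot\frac{\det c_{p|q\cup J}}{\det b_{p|q\cup J}} .
\end{equation}
For \eqref{eq:est1}, take $c=\min\{a,b\}$, defined in an eigenbasis of $T$. The outer factors are at most one because $c\le b$, and $c_{J|q}\le a_{J|q}$ because $c\le a$. For \eqref{eq:est2}, take $c=a$. By \eqref{eq:r} we have $a\le4b$, so each outer factor is at most $4^{m-|J|}$.
\end{proof}

\subsection{Averaging over two thresholds}

The next lemma shows that the product in \eqref{eq:est2} gains more, on average over $u$, than the product in \eqref{eq:est1} loses.

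\begin{lemma}\label{lem:scalar}
For every $t\in[-1,1]$,
\begin{equation}
\av{\ln r(\cdot,t)}+\av{\ln\min\{1,r(\cdot,t)\}}\ge\tfrac12(1-t^2)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $w\equiv1-t^2$. If $w=0$ then $r=1$, so assume that $w>0$. The Chebyshev polynomials $\mathsf T_k$ satisfy $\ln(1-2ut+t^2)=-2\sum_{k\ge1}\mathsf T_k(u)t^k/k$. Their averages $\av{\mathsf T_k}$ vanish for odd $k$ and equal $1/(1-k^2)$ for even $k$. Hence
\begin{equation}
\av{\ln(1\pm2ut+t^2)}=\sum_{l\ge1}\frac{t^{2l}}{l(4l^2-1)},\qquad\text{where}\quad\sum_{l\ge1}\frac1{l(4l^2-1)}=2\ln2-1 .
\end{equation}
Since $\av{\ln[4(1-u^2)]}=2(2\ln2-1)$, the first expression in \eqref{eq:r} yields
\begin{equation}\label{eq:gain}
\av{\ln r}=2\sum_{l\ge1}\frac{1-t^{2l}}{l(4l^2-1)}\ge2(2\ln2-1)\,w\ge\tfrac34w .
\end{equation}
Now put $v\equiv1-|u|\le1-u^2$. The second expression in \eqref{eq:r} gives
\begin{equation}
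\frac1r\le(1-w)+w\cdot\frac w{4v}\le\max\Big\{1,\frac w{4v}\Big\}.
\end{equation}
It follows that $\av{\ln\min\{1,r\}}\ge-\int_0^{w/4}\ln\frac w{4v}\,dv=-w/4$. Adding \eqref{eq:gain} completes the proof.
\end{proof}

\begin{theorem}\label{thm:state}
Let $\rho_{AB}$ be a Gaussian state in which $A$ has $m$ modes. Let $y_1,\dots,y_m$ be the symplectic eigenvalues of an admissible matrix of least determinant. Then
\begin{equation}
E_F(\rho_{AB})\le\sum_{j=1}^mg(y_j)\le g\big(2^{I_G(\rho_{AB})}\big)+2(m-1)\le I_G(\rho_{AB})+2m .
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is Proposition~\ref{prop:measure}, and the last follows from \eqref{eq:G} and $I_G\ge0$. For the middle one, put $x_j\equiv\log y_j$. Apply Lemma~\ref{lem:qp} twice: with $J=\{j:x_j>0\}$ and \eqref{eq:est1}, and with $J=\{j:x_j>-1\}$ and \eqref{eq:est2}. Since $\frac14\log16=1$, the results are
\begin{align}
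I_G&\ge\sum_j\max\{x_j,0\}+\frac14\sum_k\av{\log\min\{1,r(\cdot,t_k)\}},\\
I_G&\ge\sum_j\max\{x_j,-1\}+\frac14\sum_k\av{\log r(\cdot,t_k)} .
\end{align}
Averaging them and using Lemma~\ref{lem:scalar}, we find that
\begin{equation}\label{eq:IG}
I_G\ge s_+-s_-,\qquad s_+\equiv\sum_{x_j>0}x_j,\qquad s_-\equiv\frac12\sum_{x_j\le0}\min\{-x_j,1\}\ge0.
\end{equation}
Consequently,
\begin{align}
\sum_j\big[G(x_j)-2\big]&\le\big[G(s_+)-2\big]-s_-\\
&\le G(s_+-s_-)-2\\
&\le G(I_G)-2 .
\end{align}
In the first line, the terms with $x_j>0$ are combined using superadditivity on $[0,\infty)$ of the convex function $G-2$, which vanishes at zero. The terms with $x_j\le0$ are bounded using monotonicity of $G$ and $G'>1/2$ on $[-1,0]$. The second line uses $G'<1$, and the third uses \eqref{eq:IG}.
\end{proof}

\begin{remark}
For $m=1$, Lemma~\ref{lem:qp} with $J=\{1\}$ and \eqref{eq:gain} give $I(A\rangle B)\ge\log y_1$, since nothing is measured. Thus $E_F(\rho_{AB})\le g(2^{I(A\rangle B)})$, even when the coherent information is negative.
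\end{remark}

\begin{remark}\label{rem:ext}
If $\rho_{AB}$ is two-extendible on $B$, then so are the conditional states, and weak monotonicity of entropy gives $I_G=0$. Hence $E_F(\rho_{AB})\le2m$. The bound on $E_F$ for such states in \cite[Theorem~4]{LKAW19} diverges with the determinant of Alice's covariance matrix, whereas this one is uniform.
\end{remark}

\section{Optimal bound on the entanglement cost of Gaussian channels}\label{sec:channel}

\subsection{Upper bound for arbitrary inputs}

In this section, we pass from states to channels. We first note that Alice's measurement only selects another Gaussian input.

\begin{lemma}\label{lem:input}
If $V$ is feasible, then $I_G(\omega^V_{AB})\le Q_G(\N,N_S)$.
\end{lemma}

\begin{proof}
Alice's operations on the reference commute with the channel. If they are performed first, they leave $A_JA'$ in a pure Gaussian state whose input covariance matrix $V'$ satisfies $V'\le V$. Thus $V'$ is feasible. Displacements do not change the coherent information, which therefore equals $I(A\rangle B)_{\omega^{V'}}$.
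\end{proof}

\begin{theorem}\label{thm:channel}
For every Gaussian channel $\N$ with $m$ input modes and every $N_S\ge0$,
\begin{equation}\label{eq:channel}
E_C(\N,N_S)\le g\big(2^{Q_G(\N,N_S)}\big)+2(m-1)\le Q_G(\N,N_S)+2m .
\end{equation}
The same bounds hold with $Q$ in place of $Q_G$, and also without the energy constraint.
\end{theorem}

\begin{proof}
Fix an input $\psi_{RA'^n}$ as in Definition~\ref{def:cost}. Let $\bar V$ be the average, over the $n$ uses, of the uncentered second-moment matrices $\tr[\psi\{\hat x_j,\hat x_k\}]$. It is a feasible covariance matrix.

Purify $\omega^{\bar V}_{AB}$ by the environment of the channel. Take the measurement of Proposition~\ref{prop:measure} for an admissible matrix of least determinant, and denote the measured quadratures by $\hat z$. For this Gaussian input, the conditional covariance matrix $V_{B|z}$ is the second-moment matrix of $\hat x_B-L\hat z$, where $L$ is the regression matrix. The conditional state of $AB$ is pure, so $H(V_{B|z})\le\sum_jg(y_j)$.

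Now send $\psi$ through $\N^{\otimes n}$ and apply this same measurement to each of the $n$ environments. The outcomes $z=(z_1,\dots,z_n)$, with density $\mu(z)$, label a pure-state ensemble $\phi^z_{RB^n}$ for the output. Let $\tilde\phi^z_i$ be the marginal of $\phi^z$ on $B_i$, displaced by $-Lz_i$, and set
\begin{equation}
\tau_B\equiv\frac1n\sum_{i=1}^n\int dz\,\mu(z)\,\tilde\phi^z_i .
\end{equation}
The second-moment matrix of $\tau_B$ is the average of those of $\hat x_{B_i}-L\hat z_i$. Each of these is the same affine function of the second-moment matrix of the $i$th input, because all ancillas are in the vacuum. The average therefore equals $V_{B|z}$. We conclude that
\begin{align}
E_F\big((\id\otimes\N^{\otimes n})(\psi)\big)&\le\int dz\,\mu(z)\,H(B^n)_{\phi^z}\\
&\le\sum_{i=1}^n\int dz\,\mu(z)\,H(\tilde\phi^z_i)\\
&\le nH(\tau_B)\\
&\le nH(V_{B|z})\le n\sum_jg(y_j).
\end{align}
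The first inequality is the definition of $E_F$. The second uses subadditivity and invariance of entropy under displacements, the third uses concavity, and the fourth is the Gaussian maximum-entropy property.

Theorem~\ref{thm:state} and Lemma~\ref{lem:input} now give \eqref{eq:channel}. The remaining claims follow from \eqref{eq:QG} and monotonicity of $g$.
\end{proof}

\subsection{Pure-loss channels attain the bound}

The cost of pure loss is known \cite{GGCH14,W18}. We recall the argument in the form needed for unequal transmissivities.

\begin{theorem}\label{thm:sharp}
Let $m\ge1$ and $x\ge0$, and put $\eta\equiv2^x/(1+2^x)$. The channel $\N=\Loss_\eta\otimes\Loss_{1/2}^{\otimes(m-1)}$ has
\begin{equation}
Q(\N)=Q_G(\N)=x,\qquad E_C(\N)=g(2^x)+2(m-1).
\end{equation}
Hence it has the largest entanglement cost among Gaussian channels with $m$ input modes and quantum capacity $x$. The largest value of $E_C-Q$ among Gaussian channels with $m$ input modes and finite capacity is exactly $2m$.
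\end{theorem}

\begin{proof}
A pure-loss channel of transmissivity $\lambda\in[1/2,1)$ is degradable. Its capacity $\log[\lambda/(1-\lambda)]$ is approached by thermal inputs, and these capacities add under tensor products \cite{WPG07}. This gives the first equation.

Send one half of a two-mode squeezed vacuum with mean photon number $N$ through $\Loss_\lambda$. A comparison of covariance matrices shows that the output is a two-mode squeezer applied to a thermal state on $A$ and the vacuum on $B$. The thermal state has $(1-\lambda)N$ photons, and the gain $\kappa$ of the squeezer satisfies
\begin{equation}
\kappa-1=\frac{\lambda N}{1+(1-\lambda)N}.
\end{equation}
Consider any tensor product of such outputs. Every pure state in its support arises by applying the squeezers to $|\varphi\rangle_A|0\rangle_B$ for some $\varphi$. Its marginal on $A$ is thus an output of a product of quantum-limited amplifiers. The vacuum minimizes the output entropy of such a product \cite{GHG15}, so the entanglement entropy is at least the sum of $g(\kappa-1)$ over the factors.

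It follows that, at every block length, the entanglement of formation per use with $N_S=mN$ is at least
\begin{equation}
g\Big(\frac{\eta N}{1+(1-\eta)N}\Big)+(m-1)\,g\Big(\frac N{2+N}\Big).
\end{equation}
As $N\to\infty$ this tends to $g(2^x)+2(m-1)$, which is the upper bound of Theorem~\ref{thm:channel}. The last assertion is the case $x=0$.
\end{proof}

By Lemma~\ref{lem:input}, the states used in this proof have $I_G\le x$. Theorem~\ref{thm:state} is therefore optimal as well.

\section{Upper bounds on the private and two-way assisted capacities}\label{sec:key}

In this section, we bound the two-way assisted secret-key capacity $K$, which is at least as large as $Q$, $P$, and $Q_2$. We rely on the following result \cite[Theorem~4 and Corollary~5]{PBBS26}. For a Gaussian channel under a mean photon-number constraint, $K(\N,N_S)$ is the supremum of the distillable key of $\omega^V$ over feasible $V$. For a single-mode thermal, amplifier, or additive-noise channel, the thermal input with $N_S$ photons is optimal. Since distillable key is at most $E_R$ \cite{HHHO09,PLOB17},
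\begin{equation}\label{eq:reduction}
K(\N,N_S)\le\sup_{V\text{ feasible}}E_R(\omega^V_{AB}).
\end{equation}

Let $\rho_{AB}$ be a centered Gaussian state with covariance matrix $V_{AB}$, and put
\begin{equation}
M(u)\equiv\tfrac12(V_{AB}+iu\Omega_{AB})_{A|B}.
\end{equation}
This matrix is concave in $u$. In the next lemma and in the proofs of this section, entropic quantities are measured in nats.

\begin{lemma}\label{lem:ER}
In any symplectic coordinates on $A$,
\begin{equation}
E_R(\rho_{AB})\le\tfrac12\av{\ln\det(I+M)-\ln\det M-\tr(I+M)^{-1}} .
\end{equation}
\end{lemma}

\begin{proof}
For $x\ge0$, let $\rho_x$ be the centered Gaussian state with covariance matrix $V_{AB}+(2xI_A\oplus0)$. The state $\rho_1$ is separable, because it results from heterodyning $A$ and preparing coherent states. By \eqref{eq:entropy},
\begin{equation}\label{eq:Hx}
H(\rho_x)-H(\rho_0)=\tfrac12\av{\ln\det(xI+M)-\ln\det M}.
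\end{equation}
A pure normal mode of $\rho_1$ must belong to $B$, and it is then common to all $\rho_x$. After discarding such modes, $\ln\rho_1$ is quadratic in the quadratures, and so $-\tr\rho_x\ln\rho_1$ is affine in $x$. This function is at least $H(\rho_x)$, with equality at $x=1$, so it is the tangent there. Therefore
\begin{equation}
D(\rho_0\|\rho_1)=H(\rho_1)-H(\rho_0)-\frac d{dx}H(\rho_x)\Big|_{x=1},
\end{equation}
and substituting \eqref{eq:Hx} gives the claim.
\end{proof}

\subsection{Arbitrary Gaussian channels}

\begin{theorem}\label{thm:key}
Every Gaussian state in which $A$ has $m$ modes satisfies $E_R\le I_G+1.21m$, in bits. Consequently, every Gaussian channel with $m$ input modes satisfies
\begin{equation}\label{eq:key}
K(\N,N_S)\le Q_G(\N,N_S)+1.21\,m .
\end{equation}
The constant in \eqref{eq:key} cannot be replaced by any number smaller than one.
\end{theorem}

\begin{proof}
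Choose symplectic coordinates with $M(0)=\bigoplus_jc_j^{-1}I_2$. Let $J\equiv\{j:c_j>1.7\}$, let $\bar J$ be its complement, and let $\Pi$ project onto the quadratures of $\bar J$. Put $\tilde M\equiv(M+\Pi)_{J|\bar J}$.

Suppose that Alice heterodynes $\bar J$. The outcomes commute and carry one vacuum unit of noise. This adds $(I-iu\Omega)/2\le I$ to the $\bar J$ block of $M(u)$ before the Schur complement is taken. By \eqref{eq:entropy} and monotonicity,
\begin{equation}\label{eq:het}
I_G\ge-|J|-\tfrac12\av{\ln\det\tilde M}.
\end{equation}
Passing from $M$ to $M+\Pi$ and then to $M+I$ gives
\begin{equation}
\frac{\det(I+M)}{\det M}=\det\big(I+(M^{-1})_{\bar J}\big)\,\frac{\det(I+\tilde M)}{\det\tilde M}.
\end{equation}
Together with Lemma~\ref{lem:ER} and \eqref{eq:het}, this shows that
\begin{equation}\label{eq:three}
E_R-I_G\le|J|+\tfrac12\av{\ln\det(I+\tilde M)+\ln\det\big(I+(M^{-1})_{\bar J}\big)-\tr(I+M)^{-1}}.
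\end{equation}

We estimate the three terms using
\begin{equation}\label{eq:facts}
\tilde M\le M_J,\qquad\av M\le M(0),\qquad\frac{M(u)^{-1}+M(-u)^{-1}}2\le\frac{M(0)^{-1}}{1-u^2}.
\end{equation}
The second relation follows from concavity. For the third, let $\Delta\equiv V_{AB}^{-1/2}i\Omega_{AB}V_{AB}^{-1/2}$, which is a Hermitian contraction. The average of $(I\pm u\Delta)^{-1}$ is $(I-u^2\Delta^2)^{-1}\le I/(1-u^2)$. Conjugating by $V_{AB}^{-1/2}$ and taking the $A$ block gives the relation.

Now apply \eqref{eq:facts} to \eqref{eq:three}, with concavity of $\ln\det$ and convexity of the trace of the inverse. The result is
\begin{equation}
E_R-I_G\le\sum_{j\in J}f_1(c_j)+\sum_{j\in\bar J}f_2(c_j),
\end{equation}
where
\begin{equation}
f_1(c)\equiv\ln\Big(1+\frac1c\Big)+\frac1{1+c},\qquad f_2(c)\equiv\av{\ln\Big(1+\frac c{1-u^2}\Big)}-\frac c{1+c}.
\end{equation}
The function $f_1$ decreases, and $f_1(1.7)<0.8331$. The function $f_2$ increases, since its derivative is at least $(1+c)^{-1}-(1+c)^{-2}$. With $\gamma\equiv\sqrt{1+c}$, it equals
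\begin{equation}
f_2(c)=(\gamma+1)\ln(\gamma+1)-(\gamma-1)\ln(\gamma-1)-2\ln2-\frac c{1+c},
\end{equation}
and so $f_2(1.7)<0.8372$. Both values are below $1.21\ln2>0.8387$, which proves the bound for states.

Equation \eqref{eq:key} follows from \eqref{eq:reduction} and Lemma~\ref{lem:input}. Finally, $\Loss_{1/2}^{\otimes m}$ has $Q=0$, while $K\ge m$ in the limit of large energy \cite{PLOB17}.
\end{proof}

\subsection{Single-mode phase-insensitive channels}

For the channels studied in \cite{SWAT18}, pure loss is extremal for the secret-key capacity too.

\begin{theorem}\label{thm:onemode}
Let $\N$ be a single-mode thermal, amplifier, or additive-noise channel. Let $Q_L$ be the coherent information, in bits, of the thermal input with mean photon number $N_S$. Then
\begin{equation}
K(\N,N_S)\le\log\big(1+2^{Q_L}\big)\le\max\{Q_L,0\}+1 .
\end{equation}
For every pure-loss channel with $0<\eta<1$, the first inequality becomes an equality as $N_S\to\infty$.
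\end{theorem}

\begin{proof}
It suffices to bound $E_R$ for the output of the two-mode squeezed vacuum. By phase symmetry, $M(u)$ commutes with $\Omega_A$. In a fixed basis it is therefore diagonal, with entries $\nu(u)$ and $\nu(-u)$, where $\nu$ is positive and concave. Put $y\equiv2^{Q_L}$. Then \eqref{eq:entropy} and Lemma~\ref{lem:ER} read
\begin{equation}
\av{\ln\nu}=-1-\ln y,\qquad E_R\le\av{F(\ln\nu)},\qquad F(x)\equiv\ln(1+e^{-x})-\frac1{1+e^x}.
\end{equation}
The derivative $F'(x)=-(1+e^x)^{-2}$ is bounded and increasing.

We follow the rearrangement argument for the Favard--Berwald inequality \cite{B47}. Let $\nu^*$ be the increasing rearrangement of $s\mapsto\nu(2s-1)$ on $(0,1)$. It is positive and concave, so $h(s)\equiv\ln[y\nu^*(s)/s]$ is nonincreasing. Also $\int_0^1h(s)\,ds=0$. Hence
\begin{equation}
\int_0^1\Big[F(\ln\nu^*(s))-F\big(\ln(s/y)\big)\Big]ds\le\int_0^1F'(\ln\nu^*(s))\,h(s)\,ds\le0 .
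\end{equation}
The first inequality is convexity of $F$, and the second is Chebyshev's inequality for oppositely ordered functions. Since $F(\ln(s/y))$ is the derivative of $s\ln(1+y/s)$, we get $E_R\le\ln(1+y)$.

For pure loss, $y\to\eta/(1-\eta)$ as $N_S\to\infty$. The bound then tends to $-\log(1-\eta)$ bits, which is the secret-key capacity \cite{PLOB17}.
\end{proof}

\section{Comparison with earlier work and recent developments}\label{sec:related}

The $1.45$-bit theorem of \cite{SWAT18} concerns the unassisted capacities of single-mode phase-insensitive channels. Theorem~\ref{thm:key} has a smaller constant per mode, applies to every Gaussian channel, and allows two-way classical communication. For unassisted communication at low noise, the results of \cite{FKG21,MCFGL26,P26,Z26} are sharper than any constant-gap bound, including ours. Computable upper bounds on the two-way capacities of multimode channels are developed in \cite{MW26}.

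For states, the closest result known to us is that of Lami, Khatri, Adesso, and Wilde \cite{LKAW19}. They bound $E_R$ by a constant per mode for extendible Gaussian states, which have $I_G=0$, and they give the energy-dependent bound on $E_F$ mentioned in Remark~\ref{rem:ext}. Through the Koashi--Winter relation \cite{KW04}, the difference $E_F-I(A\rangle B)$ is a quantum discord. The bound on the Gaussian discord of separable two-mode states in \cite{AD10} is thus a precursor of Theorem~\ref{thm:state}. The Schur complement $S(0)$ is a standard tool for Gaussian steering and R\'enyi-2 correlations \cite{KLRA15,LHAW16}. Our proof needs the whole family $S(u)$, because it keeps track of von Neumann entropies exactly.

Decompositions into displaced pure Gaussian states go back to \cite{WGKWC04}. Their optimality and the entanglement cost of Gaussian states are the subject of the recent works \cite{A26,GA26}, which we do not use. We are not aware of an earlier determination of the largest cost compatible with a given capacity or distillation rate.

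\section{Conclusion}\label{sec:conclusion}

We have found the largest entanglement cost, in the sense of Definition~\ref{def:cost}, that a Gaussian channel with $m$ input modes and quantum capacity $Q$ can have. It equals $g(2^Q)+2(m-1)$, and pure loss attains it. No combination of thermal noise, squeezing, and coupling between modes makes a Gaussian channel more irreversible than $m$ balanced beam splitters.

For the secret-key capacity, we have shown that pure loss is extremal only among single-mode phase-insensitive channels. In general, our bounds place the optimal gap between $1$ and $1.21$ bits per mode. We conjecture that
\begin{equation}
K\le\log\big(1+2^{Q}\big)+m-1
\end{equation}
for every Gaussian channel. The channels of Theorem~\ref{thm:sharp} would attain this bound as well.

It would also be interesting to find the largest value of $E_C-Q_2$ per mode. By Theorem~\ref{thm:channel} it is at most two bits. For $\Loss_\eta$ the difference is $g(\eta/(1-\eta))+\log(1-\eta)$, which tends to $1/\ln2\approx1.44$ bits as $\eta\to1$. We do not know whether any Gaussian channel exceeds this value.

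\end{document}
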